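\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal switching rates for diffusion models with a single neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elamvazhuthi, Oymak and Pasqualetti showed that a neural stochastic differential equation (SDE) of width $d$, on a bounded domain of $\R^d$, can track solutions of the Fokker--Planck equation in the $L^2$ norm. Their theorem does not say how often the weights must switch. We show that one neuron suffices, and we find the optimal exponent of the error. If the reference drift has Besov smoothness $\gamma\ge (d+3)/2$, then a single ReLU neuron with bounded weights and $N$ switches tracks the density, uniformly in time, with error $N^{-\alpha}$, where $\alpha=\min\{3/4,(\gamma+1)/(d+2)\}$. The upper and lower bounds agree up to logarithmic factors. For the early-stopped reverse process of a score based generative model on a smooth domain, the optimal error has order exactly $N^{-3/4}$ in every dimension. The exponent $\alpha$ always exceeds the exponent $1/2$ known for neural ordinary differential equations (ODEs). For $d\ge3$ and a range of $\gamma$, we prove that neural ODEs of fixed width with bounded weights cannot attain it. Finally, with any non-affine Lipschitz activation, one neuron can track every continuous curve of densities, in the $L^2$ norm or in the uniform norm.
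\end{abstract}

\section{INTRODUCTION}

Score based generative models (SGMs) \cite{song} produce samples by steering a simple distribution along a prescribed curve of probability densities. The steering is done by a neural ODE or a neural SDE. If the width of the network is fixed, its weights play the role of control inputs, and the number of times they switch plays the role of depth. It is then natural to ask how much depth a given accuracy requires, and whether noise changes the answer.

Most results on this question concern ODEs. Narrow neural ODEs track solutions of the continuity equation in the Wasserstein metric \cite{egbo}. With one ReLU neuron they approximate a terminal density in $L^1$ \cite{rz} and in relative entropy \cite{agr}, by grid constructions whose number of switches is exponential in the dimension. The number of switches needed to imitate the flow of one fixed wide network is estimated in \cite{e25}. The closest quantitative result is due to Geshkovski and Ruiz-Balet \cite[Theorem 1.2]{gr}. For flows of $H^\gamma$ vector fields with $\gamma>d/2+2$, they draw one ReLU neuron at random on each of $N$ time intervals, and obtain total variation error $O(N^{-1/2})$ at the final time.

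For SDEs, Tzen and Raginsky \cite{tr} approximate a terminal law using networks of growing size. Elamvazhuthi, Oymak and Pasqualetti \cite{eop} treat networks of width $d$. Their main theorem states that a Fokker--Planck trajectory with continuous drift and $H^1$ initial density can be tracked in $L^2$, uniformly in time. The proof uses compactness and gives no rate. We know of no later rate for this problem.

We strengthen that theorem in three ways.
i) We obtain the optimal exponent $\alpha=\min\{3/4,(\gamma+1)/(d+2)\}$ for one ReLU neuron and drifts of smoothness $\gamma\ge(d+3)/2$ (Theorem \ref{thm:main}). In comparison with the deterministic result \cite{gr}, the exponent is larger, less smoothness is needed, the norm is stronger, and the bound holds at all times.
ii) We prove that noise strictly improves the exponent when $d\ge 3$ and $(d+3)/2\le\gamma<1+3d/4$.
iii) We show that one neuron can track every continuous curve of densities, whether or not it solves a Fokker--Planck equation (Theorem \ref{thm:curves}).

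Several ingredients come from earlier work. Realizing a wide network as a time average of narrow ones is the relaxation method of control theory, used in \cite{egbo,eop,gr}; see \cite{hs} for error estimates for evolution equations with finitely many modes. For the static approximation of functions, rates better than random sampling go back to \cite{makovoz,matousek}, and sharp ones are in \cite{sx}. The smoothness threshold $(d+3)/2$ appears in \cite{petrushev,msx}. Our selection lemma is a variant of the rounding method of Bansal \cite{bansal}, proved with a soft maximum potential in the spirit of \cite{pv}. The new steps are a switching schedule that is accurate on all time scales simultaneously, a parabolic estimate that matches it, and the lower bounds.

Section \ref{sec:prob} poses the tracking problem, and Section \ref{sec:not} collects notation and standard facts. The results are stated and discussed in Section \ref{sec:analysis}, and proved in Appendix \ref{sec:supp}.

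\section{Problem Formulation and Motivation}
\label{sec:prob}

We work in the setting of \cite{eop}. Let $\Omega\subset\R^d$ be open, bounded and connected, with $C^2$ boundary and outer normal $\vec n$. Fix $T>0$ and a probability density $\rho_0\in L^2(\Omega)$. Given a bounded vector field $V$, the density $\rho^V$ of the diffusion $dX=V_t(X)dt+\sqrt2\,d\mathbf W$, reflected at $\partial\Omega$, solves
\begin{equation}\label{eq:fp}
\partial_t\rho=\Delta\rho-\nabla\cdot(V\rho)\ \text{ in }\Omega,\qquad
\vec n\cdot(\nabla\rho-V\rho)=0\ \text{ on }\partial\Omega,\qquad \rho|_{t=0}=\rho_0 .
\end{equation}
For example, if the forward process of an SGM is reflected Brownian motion, then the reversed density $\rho$ solves \eqref{eq:fp} with $V=2\nabla\log\rho$.

Let $\sigma:\R\to\R$ be an activation function. A \emph{control of width $m$} is a vector field
\begin{equation}\label{eq:control}
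v_t(x)=\sum_{i=1}^m a_i(t)\,\sigma\big(w_i(t)\cdot x+b_i(t)\big),\qquad a_i(t),w_i(t)\in\R^d,\quad b_i(t)\in\R .
\end{equation}
It has \emph{$N$ pieces} if $[0,T]$ can be divided into at most $N$ intervals on which the weights are constant. The model of \cite{eop} is the case $m=d$. Let $\mathcal U_N(m,R)$ be the set of controls of width $m$ with $N$ pieces and $|a_i|,|w_i|,|b_i|\le R$, where $R=\infty$ is allowed. Our problem is this: \emph{determine how fast the tracking error
\[
\E_N(V;m,R)=\inf_{v\in\mathcal U_N(m,R)}\ \sup_{t\in[0,T]}\|\rho^v_t-\rho^V_t\|_2
\]
tends to zero as $N\to\infty$.}

Noise helps because diffusion erases an error of spatial scale $\delta$ in time $\delta^2$. A control must therefore reproduce the coarse features of $V$ over long intervals, but its errors in the fine features do not accumulate. Independent sampling of neurons does not take advantage of this.

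\section{Notation and Preliminaries}
\label{sec:not}

After a parabolic rescaling we may assume that $\bar\Omega$ lies in the open unit ball. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $\ip{\cdot}{\cdot}$ for the $L^2(\Omega)$ pairing. The letters $C,c$ denote positive constants that do not depend on $N$. They may depend on $d,\Omega,T,\rho_0$ and the other fixed data of a statement.

Let $A$ be $-\Delta$ with Neumann boundary condition, and let $S_t=e^{-tA}$. Define $\nabla^*$ by $\ip{\nabla^*F}{\phi}=\ip{F}{\nabla\phi}$ for $\phi\in H^1(\Omega)$. Then \eqref{eq:fp} reads $\partial_t\rho+A\rho=\nabla^*(V\rho)$. It has a unique weak solution in $L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)$. This solution is a continuous curve of probability densities in $L^2$, and
\begin{equation}\label{eq:duhamel}
\rho_t=S_t\rho_0+\int_0^tS_{t-r}\nabla^*(V_r\rho_r)\,dr .
\end{equation}
We use the following standard facts \cite{amann,lunardi}. For $1<r<\infty$ and $0<t\le T$,
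\begin{equation}\label{eq:heat}
\|S_tf\|_{W^{k,r}}\le Ct^{-k/2}\|f\|_r\quad(k=0,1,2),\qquad \|S_tf\|_{W^{1,r}}\le C\|f\|_{W^{1,r}} .
\end{equation}
The semigroup $S_t$ is strongly continuous and contractive on $L^2(\Omega)$ and on $C(\bar\Omega)$. For $t>0$ it maps probability measures to strictly positive densities in $C^1(\bar\Omega)$.

\begin{assumption}\label{as}
The activation $\sigma$ is globally Lipschitz and is not affine.
\end{assumption}

This assumption is in force throughout. By \cite{leshno} it is equivalent to the assumption of \cite{eop}: $\sigma$ is Lipschitz, and finite sums of \emph{neurons} $x\mapsto a\,\sigma(w\cdot x+b)$ approximate every continuous vector field uniformly on compact sets.

A \emph{dictionary} is a set $\D$ of neurons that is bounded in $W^{1,\infty}(\Omega)^d$. Its closed convex hull in $H^1(\Omega)^d$ is denoted by $\cconv\D$. By Mazur's lemma, taking the closure in $L^2$ gives the same set. For $K>0$, let $H_K$ be the space $H^1(\Omega)^d$ with the Hilbert norm $\|f\|_{H_K}^2=\|f\|_2^2+K^{-2}\|f\|_{H^1}^2$.

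\begin{definition}
A dictionary $\D$ has \emph{order} $s\ge1$ if there is a constant $C$ with the following property. For each $K\ge1$ there are a subspace $E_K\subset H^1(\Omega)^d$ and elements $g^K\in E_K$, $g\in\D$, such that
\begin{equation}\label{eq:order}
\dim E_K\le CK^d,\qquad \|g-g^K\|_{H_K}\le CK^{-s}\quad\text{for all }g\in\D .
\end{equation}
\end{definition}
Since $s\ge1$, \eqref{eq:order} then holds for $0<K<1$ as well, with $E_K=\{0\}$. A finite dictionary has every order. For the ReLU $\sigma(y)=y_+$ and a unit vector $\omega$, put
\[
\mathcal R(\omega)=\{a(\omega\cdot x+b)_+:\ |a|\le1,\ |b|\le2\},\qquad \mathcal R=\bigcup_{|\omega|=1}\mathcal R(\omega).
\]
The set $\cconv\mathcal R$ is the unit ball of the Barron, or variation, space.

To measure smoothness, let $\Gamma_L=\{k\in\mathbb Z^d:L\le1+|k|<2L\}$ for $L=1,2,4,\dots$. For a $2\pi$-periodic field $f$ set
\[
\|f\|_{(\gamma)}=\sum_LL^\gamma\Big(\sum_{k\in\Gamma_L}|\hat f(k)|^2\Big)^{1/2}.
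\]
This is the norm of the Besov space $B^\gamma_{2,1}$, which contains $H^{\gamma'}$ for every $\gamma'>\gamma$. Let $\mathcal V^\gamma(M)$ be the set of measurable fields $V$ such that, for almost every $t$, $V_t$ is the restriction to $\Omega$ of some $f$ with $\|f\|_{(\gamma)}\le M$. No regularity in time is required.

\section{Analysis}
\label{sec:analysis}

We begin with the two tools behind the upper bounds. The first measures the response of the density to an error in the drift that oscillates in time.

\begin{proposition}\label{prop:avg}
\textbf{(Averaging by the noise)}
Let $\rho_0$ be Lipschitz, let $\|V_t\|_{W^{1,\infty}}\le M$ for almost every $t$, and put $\rho=\rho^V$. Let $\xi$ be a measurable field with $\|\xi_t\|_2\le m_0$ and $\|\xi_t\|_{H^1}\le m_1$ for almost every $t$. Define
\[
Z(\xi)=\sup_{t\in[0,T]}\Big\|\int_0^tS_{t-r}\nabla^*(\rho_r\xi_r)\,dr\Big\|_2 .
\]
The following hold with $C$ depending only on $\Omega,T,\rho_0,M$.
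\begin{enumerate}
\item[(a)] $Z(\xi)\le Cm_0$.
\item[(b)] If $\xi$ has zero time average on every interval of a uniform partition of $[0,T]$ with step $\tau$, then
\[
Z(\xi)\le C\min\big\{\tau^{1/2}m_0,\ \tau^{3/4}(m_0m_1)^{1/2}\big\}.
\]
\item[(c)] If $\|v_t\|_{W^{1,\infty}}\le M$ for almost every $t$, then $\sup_t\|\rho^v_t-\rho_t\|_2\le CZ(v-V)$.
\end{enumerate}
\end{proposition}

The second tool reduces a large collection of neurons to a small one. In our application $z_\ell$ is the time spent on neuron $\ell$, and the sets $I$ are dyadic time intervals.

\begin{lemma}\label{lem:select}
\textbf{(Simultaneous selection)}
Let $\mathcal I$ be a family of $n_1$ sets whose union is a finite set $\mathcal L$. For each $I\in\mathcal I$, let $(x_{I,\ell})_{\ell\in I}$ be vectors in the unit ball of a real Hilbert space, which may depend on $I$. Let $\Lambda$ be a linear map on $\R^{\mathcal L}$ of rank at most $n_2$. Let $z^0\in[0,\infty)^{\mathcal L}$, and suppose that $P=\{z\in[0,\infty)^{\mathcal L}:\Lambda z=\Lambda z^0\}$ is bounded. Then for every $\eta>0$ there is $z\in P$, with at most $2(n_1+n_2)$ nonzero entries, such that
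\[
\Big\|\sum_{\ell\in I}(z_\ell-z^0_\ell)x_{I,\ell}\Big\|^2\le2\sum_{\ell\in I}z_\ell^2+\eta\qquad\text{for every }I\in\mathcal I .
\]
\end{lemma}

Every $I$ thus has an error of the size that random sampling gives on average, while the linear constraints hold exactly. We use the constraints to cancel the coarse part of $v-V$ on each dyadic interval. We then expand $v-V$ in the Haar basis in time and apply Proposition \ref{prop:avg} at each scale. This gives a rate for any activation.

\begin{theorem}\label{thm:general}
\textbf{(Rate of trajectory approximation)}
Let $\rho_0$ be Lipschitz and let $\D$ be a dictionary of order $s$. Let $V$ be measurable, with $V_t\in\cconv\D$ for almost every $t$. For every $N\ge2$ there is a control $v$ of width one, with $N$ pieces and values in $\D$, such that
\[
\sup_{t\in[0,T]}\|\rho^v_t-\rho^V_t\|_2\le C\begin{cases}
N^{-\frac12-\frac{s}{d+2}},&4s<d+2,\\
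N^{-3/4}(\log N)^{3/2},&4s=d+2,\\
N^{-3/4},&4s>d+2.
\end{cases}
\]
The constant $C$ does not depend on $V$.
\end{theorem}

The next result supplies dictionaries to which the theorem applies.

\begin{proposition}\label{prop:dict}
\begin{enumerate}
\item[(a)] For $R<\infty$, the neurons with $|a|,|w|,|b|\le R$ form a dictionary of order $1$. It has order $k$ if $\sigma\in C^k$, $k\ge1$.
\item[(b)] The dictionary $\mathcal R$ has order $3/2$.
\item[(c)] Let $\gamma=(d+3)/2+\beta$, where $\beta=0$ or $0<2\beta<d-1$. There is a dictionary $\D\subset CM\mathcal R$ of order $\gamma-d/2$ such that $f|_\Omega\in\cconv\D$ whenever $\|f\|_{(\gamma)}\le M$.
\end{enumerate}
\end{proposition}

We turn to lower bounds. There are two obstructions, and the first is at the boundary. A ReLU neuron that acts in the interior of $\Omega$ also has a flux through $\partial\Omega$. In time $1/N$ this moves mass of order $1/N$ within a layer of thickness $N^{-1/2}$, which costs $N^{-3/4}$ in $L^2$. Larger weights do not avoid this cost.

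\begin{proposition}\label{prop:boundary}
\textbf{(Boundary obstruction)}
Let $\sigma$ be the ReLU and let $\rho_0$ be Lipschitz. Let $V\in L^\infty(0,T;W^{1,\infty}(\Omega)^d)$ satisfy $V_t\cdot\vec n=0$ on $\partial\Omega$. Suppose that $\rho^V\ge l>0$ on $[0,T]\times\partial\Omega$, and that $\rho^V$ is not the heat flow $t\mapsto S_t\rho_0$. Then $\E_N(V;1,\infty)\ge cN^{-3/4}$ for all $N\ge1$.
\end{proposition}

The second obstruction is that a control with $N$ pieces has only $O(N)$ parameters. It applies to ODEs as well. Let $\mu^v$ be the density at time $T$ of the solution of $\dot X=v_t(X)$ in $\R^d$, with $X_0\sim\rho_0$.

\begin{proposition}\label{prop:count}
\textbf{(Counting obstruction)}
Let $\rho_0$ be uniform on $\Omega$. Fix $\gamma\ge(d+3)/2$, a width $m$, and $M,\lambda,R\in(0,\infty)$. For all large $N$ the following hold.
\begin{enumerate}
\item[(a)] There is $V\in\mathcal V^\gamma(M)$ with $\E_N(V;m,N^\lambda)\ge c(N\log N)^{-(\gamma+1)/(d+2)}$.
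\item[(b)] There is $V\in\mathcal V^\gamma(M)$, with compact support in $\Omega$, such that $\|\mu^v-\mu^V\|_{L^1(\Omega)}\ge c(N\log N)^{-(\gamma-1)/d}$ for all $v\in\mathcal U_N(m,R)$.
\end{enumerate}
\end{proposition}

Together these results give our main theorem.

\begin{theorem}\label{thm:main}
\textbf{(Optimal rate for a single neuron)}
Let $\sigma$ be the ReLU, let $\gamma\ge(d+3)/2$ and $M>0$, and put
\[
\alpha=\min\Big\{\frac34,\ \frac{\gamma+1}{d+2}\Big\}.
\]
\begin{enumerate}
\item[(a)] If $\rho_0$ is Lipschitz, there are finite $R$ and $C$ such that, for all $N\ge2$,
\[
\sup_{V\in\mathcal V^\gamma(M)}\E_N(V;1,R)\le CN^{-\alpha},
\]
with an additional factor $(\log N)^{3/2}$ if $\gamma=(3d+2)/4$.
\item[(b)] If $\rho_0$ is uniform, then for every $\lambda>0$ and all large $N$,
\[
\sup_{V\in\mathcal V^\gamma(M)}\E_N(V;1,N^\lambda)\ge c\max\big\{N^{-3/4},\ (N\log N)^{-\frac{\gamma+1}{d+2}}\big\}.
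\]
\end{enumerate}
For $\gamma=(d+3)/2$, both bounds remain true when $\mathcal V^\gamma(M)$ is replaced by the Barron class $\{V:V_t\in M\,\cconv\mathcal R\text{ for a.e. }t\}$.
\end{theorem}

If $d\ge3$ and $(d+3)/2\le\gamma<1+3d/4$, then $(\gamma-1)/d<\alpha$. By Proposition \ref{prop:count}(b), one neuron with noise then has a strictly better exponent than any neural ODE of fixed width with bounded weights. For instance, when $d=\gamma=3$ the exponent is $3/4$ with noise and at most $2/3$ without it. As in \cite{eop}, this compares the two equations on the same class of vector fields, each against its own reference solution.

For SGMs the optimal rate can be found for each individual data distribution, with no logarithmic gap.

\begin{corollary}\label{cor:sgm}
Let $\sigma$ be the ReLU and let $\partial\Omega$ be smooth. Let $\rho_{\rm data}$ be any probability measure on $\bar\Omega$ other than the uniform one, and let $t_0>0$. Consider the reverse process stopped at time $t_0$ before the data, that is, $\rho_t=S_{T+t_0-t}\rho_{\rm data}$ and $V=2\nabla\log\rho$. Then there is $R<\infty$ such that, for all $N\ge2$,
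\[
cN^{-3/4}\le\E_N(V;1,\infty)\le\E_N(V;1,R)\le CN^{-3/4}.
\]
\end{corollary}

If no rate is required, the reference drift can be dropped altogether.

\begin{theorem}\label{thm:curves}
\textbf{(Approximation of arbitrary curves)}
Let $Y$ be $L^2(\Omega)$ or $C(\bar\Omega)$, and let $\rho\in C([0,T];Y)$ be a curve of probability densities starting at $\rho_0$. For every $\epsilon>0$ there is a control $v$ of width one, with finitely many pieces, such that $\sup_t\|\rho^v_t-\rho_t\|_Y\le\epsilon$.
\end{theorem}

For $Y=L^2(\Omega)$ the hypothesis is also necessary, because each $\rho^v$ is a continuous curve of densities. The theorem contains the trajectory theorem of \cite{eop}. Applied to the segment between two densities, it also gives their approximate controllability theorem without differentiability or positivity. In particular, the target may have disconnected support.

\section{Conclusion}
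We determined the exponent at which a single ReLU neuron tracks Fokker--Planck trajectories, and found a range of smoothness in which noise provably improves it. Our constants depend on the dimension, and we have not given an efficient algorithm for the weights. The optimal rate for $\gamma<(d+3)/2$ remains open, as does the removal of the logarithmic factors. The barrier $N^{-3/4}$ is proved only for width one, and it would be interesting to know when a larger fixed width overcomes it.

\appendix
\section{Supplementary Results}
\label{sec:supp}

Put $q=2d$, let $q'$ be the conjugate exponent, and define $p\in(2,\infty]$ by $1/p=1/2-1/q$. Then $1/q'=1/2+1/p$ and $W^{1,q}(\Omega)\subset C(\bar\Omega)$. Write $[f]=\|f\|_2^{1/2}\|f\|_{H^1}^{1/2}$. The trace and Gagliardo--Nirenberg inequalities give, for $1<r<\infty$,
\begin{equation}\label{eq:gn}
\|f\|_{L^r(\partial\Omega)}\le C\|f\|_r^{1-1/r}\|f\|_{W^{1,r}}^{1/r},\qquad
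\|f\|_p\le C[f],\qquad \|f\|_\infty\le C\|f\|_q^{1/2}\|f\|_{W^{1,q}}^{1/2}.
\end{equation}
By \eqref{eq:heat} and duality,
\begin{equation}\label{eq:dual}
\|S_t\nabla^*F\|_r\le Ct^{-1/2}\|F\|_r .
\end{equation}
We also use the singular Gronwall inequality: if $y\ge0$ is bounded and $y(t)\le B+C\int_0^t(t-r)^{-\nu}y(r)dr$ on $[0,T]$ with $\nu<1$, then $y\le C'B$, where $C'$ depends only on $C,\nu,T$.

We first record the regularity of the reference density.

\begin{lemma}\label{lem:reg}
Let $\rho_0$ be Lipschitz and $\|V_t\|_{W^{1,\infty}}\le M$ for almost every $t$. Then $\rho=\rho^V$ satisfies
\[
\|\rho_t\|_{W^{1,q}}\le C,\qquad\|\rho_t-\rho_{t'}\|_q\le C|t-t'|^{1/2},\qquad
|\ip{\rho_t-\rho_{t'}}{\psi}|\le C|t-t'|\,\|\nabla\psi\|_{q'}
\]
for all $t,t'\in[0,T]$ and $\psi\in W^{1,q'}(\Omega)$, where $C$ depends only on $\Omega,T,\rho_0,M$.
\end{lemma}

\begin{proof}
For $F\in W^{1,q}(\Omega)^d$, integration by parts, \eqref{eq:heat} and \eqref{eq:gn} give
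\[
|\ip{F}{\nabla S_t\phi}|\le C\|F\|_{W^{1,q}}\big(\|S_t\phi\|_{q'}+\|S_t\phi\|_{L^{q'}(\partial\Omega)}\big)\le Ct^{-1/(2q')}\|F\|_{W^{1,q}}\|\phi\|_{q'} .
\]
Writing $S_t=S_{t/2}S_{t/2}$, we get $\|S_t\nabla^*F\|_{W^{1,q}}\le Ct^{-1+1/(2q)}\|F\|_{W^{1,q}}$. This kernel is integrable. Hence the right side of \eqref{eq:duhamel} is a contraction for the norm $\sup_te^{-\lambda t}\|\rho_t\|_{W^{1,q}}$ when $\lambda$ is large. By \eqref{eq:dual} it is also a contraction for the corresponding $L^2$ norm, so its fixed point is $\rho$. This proves the first bound.

It follows that $V_r\rho_r$ and $\nabla\rho_r$ are bounded in $L^q$. For $\tau>0$ we have
\[
\rho_{t+\tau}-\rho_t=\int_0^\tau S_r\nabla^*\big(V_{t+\tau-r}\rho_{t+\tau-r}-\nabla\rho_t\big)\,dr,
\]
so \eqref{eq:dual} gives the second bound. The third follows from the weak formulation $\ip{\rho_t-\rho_{t'}}{\psi}=\int_{t'}^t\ip{V_r\rho_r-\nabla\rho_r}{\nabla\psi}dr$, which extends by density to $\psi\in W^{1,q'}$.
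\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:avg}]
Part (a) follows from \eqref{eq:dual}, since $\rho$ is bounded. For (c), the difference $e=\rho^v-\rho$ satisfies
\begin{equation}\label{eq:diff}
e_t=\int_0^tS_{t-r}\nabla^*\big(\rho_r(v_r-V_r)+v_re_r\big)\,dr .
\end{equation}
Thus $\|e_t\|_2\le Z(v-V)+C\int_0^t(t-r)^{-1/2}\|e_r\|_2dr$, and Gronwall's inequality applies.

To prove (b), put $m_*=(m_0m_1)^{1/2}$ and let $\psi\in H^1(\Omega)$. Clearly $|\ip{\rho_r\xi_r}{\nabla\psi}|\le Cm_0\|\psi\|_{H^1}$. Moreover,
\[
\|\nabla\cdot(\rho_r\xi_r)\|_2\le C\|\rho_r\|_\infty m_1+\|\nabla\rho_r\|_q\|\xi_r\|_p\le Cm_1 .
\]
Integration by parts and \eqref{eq:gn} therefore bound the same pairing by $C(m_1\|\psi\|_2+m_*[\psi])$. Since $\min\{x,y+z\}\le\sqrt{xy}+z$, we obtain
\begin{equation}\label{eq:pair}
|\ip{\rho_r\xi_r}{\nabla\psi}|\le C\min\{m_0\|\psi\|_{H^1},\ m_*[\psi]\}.
\end{equation}

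Fix $t$ and $\phi$ with $\|\phi\|_2=1$. Put $u=t-r$ and $\phi_r=S_u\phi$. We must show that
\[
\Big|\int_0^t\ip{\rho_r\xi_r}{\nabla\phi_r}\,dr\Big|\le CB,\qquad B=\min\{\tau^{1/2}m_0,\tau^{3/4}m_*\}.
\]
By \eqref{eq:heat}, $\|\phi_r\|_{H^k}\le Cu^{-k/2}$ and $\|\partial_r\phi_r\|_{H^k}\le Cu^{-1-k/2}$ for $k=0,1,2$. Let $t'$ be the largest partition point not exceeding $\max\{t-\tau,0\}$. On $[t',t]$ we have $u\le2\tau$, and \eqref{eq:pair} bounds the integrand by $C\min\{m_0u^{-1/2},m_*u^{-1/4}\}$. This part contributes at most $CB$.

For $r<t'$ we have $u\ge\tau$. Let $\bar r$ be the left endpoint of the partition interval containing $r$. By hypothesis $\int_0^{t'}\ip{\rho_{\bar r}\xi_r}{\nabla\phi_{\bar r}}dr=0$. So on $[0,t']$ we may replace the integrand by
\begin{equation}\label{eq:two}
\ip{\rho_r\xi_r}{\nabla(\phi_r-\phi_{\bar r})}+\ip{\rho_r-\rho_{\bar r}}{\xi_r\cdot\nabla\phi_{\bar r}} .
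\end{equation}
We have $\|\phi_r-\phi_{\bar r}\|_{H^k}\le C\tau u^{-1-k/2}$. By \eqref{eq:pair}, the first term is at most $C\tau\min\{m_0u^{-3/2},m_*u^{-5/4}\}$ in absolute value. Its integral over $u\ge\tau$ is at most $CB$.

For the second term, \eqref{eq:gn} gives $\|\nabla\phi_{\bar r}\|_p\le Cu^{-3/4}$. Hence
\begin{align*}
\|\xi_r\cdot\nabla\phi_{\bar r}\|_{q'}&\le Cm_0u^{-3/4},\\
\|\nabla(\xi_r\cdot\nabla\phi_{\bar r})\|_{q'}&\le\|\nabla\xi_r\|_2\|\nabla\phi_{\bar r}\|_p+\|\xi_r\|_p\|\nabla^2\phi_{\bar r}\|_2\le C(m_1u^{-3/4}+m_*u^{-1}).
\end{align*}
By Lemma \ref{lem:reg}, the second term of \eqref{eq:two} is at most
\[
C\min\{\tau^{1/2}m_0u^{-3/4},\ \tau m_1u^{-3/4}+\tau m_*u^{-1}\}\le CBu^{-3/4}
\]
in absolute value. Here we used $\min\{x,y+z\}\le\sqrt{xy}+z$ again, together with $u\ge\tau$. Since $u^{-3/4}$ is integrable on $[0,T]$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
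Set
\[
Q_I(z)=\Big\|\sum_{\ell\in I}(z_\ell-z_\ell^0)x_{I,\ell}\Big\|^2-2\sum_{\ell\in I}z_\ell^2 .
\]
Choose $\beta>0$ with $e^{\beta\eta}\ge n_1$, and let $z$ minimize $\Phi=\sum_Ie^{\beta Q_I}$ on the compact set $P$. Since $Q_I(z^0)\le0$, we have $\Phi(z)\le n_1$. Thus $Q_I(z)\le\eta$ for every $I$.

Suppose that the support $\mathcal S$ of $z$ has more than $2(n_1+n_2)$ elements. Then
\[
W=\{u\in\R^{\mathcal S}:\ \Lambda u=0,\ \nabla Q_I(z)\cdot u=0\text{ for all }I\}
\]
has dimension greater than $|\mathcal S|/2$. Put $\pi_I=e^{\beta Q_I(z)}$, and define quadratic forms on $\R^{\mathcal S}$ by
\[
B(u)=\sum_I\pi_I\Big\|\sum_{\ell\in I}u_\ell x_{I,\ell}\Big\|^2,\qquad D(u)=\sum_I\pi_I\sum_{\ell\in I}u_\ell^2 .
\]
If $u\in W$, then $z+tu\in P$ for small $|t|$. The second derivative of $\Phi(z+tu)$ at $t=0$ equals $2\beta(B(u)-2D(u))$, so $B\ge2D$ on $W$.

The form $D$ is diagonal and positive definite. The form $B$ is positive semidefinite, and $B_{\ell\ell}\le D_{\ell\ell}$. Therefore $D^{-1/2}BD^{-1/2}$ is positive semidefinite with trace at most $|\mathcal S|$. But its Rayleigh quotient is at least $2$ on $D^{1/2}W$, so its trace is at least $2\dim W>|\mathcal S|$. This is a contradiction.
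\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For each $n=2^J$, $J\ge1$, we construct a control with at most $Cn$ pieces that satisfies the bound with $n$ in place of $N$. This suffices, since bounded values of $N$ are covered by Lemma \ref{lem:reg}.

\emph{Step 1: the control.}
Put $h=T/n$. For $0\le j\le J$, let $\mathcal I_j$ be the partition of $[0,T]$ into intervals of length $2^jh$. Let $\theta_j\in(0,1]$ be numbers with $\sum_j\theta_j\le4$, to be chosen below, and put $K_j=(2^j\theta_j)^{1/d}$.

The average of $V$ over an interval of $\mathcal I_0$ lies in $\cconv\D$. We can therefore attach to each such interval finitely many neurons $g_\ell\in\D$ and times $z^0_\ell\ge0$ with sum $h$, so that $\sum_\ell z^0_\ell g_\ell$ is arbitrarily close in $H^1$ to the integral of $V$ over the interval. Write $\ell\in I$ if $\ell$ is attached to a subinterval of $I$. We make these approximations accurate enough that
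\begin{equation}\label{eq:init}
\Big\|\sum_{\ell\in I}z_\ell^0g_\ell-\int_IV_t\,dt\Big\|_{H_{K_j}}\le hK_j^{-s}\qquad(0\le j\le J,\ I\in\mathcal I_j).
\end{equation}

Apply Lemma \ref{lem:select} to the family $\bigcup_j\mathcal I_j$, which has fewer than $2n$ members. Take $\eta=h^2$. For $I\in\mathcal I_j$ take $x_{I,\ell}=cK_j^s(g_\ell-g_\ell^{K_j})\in H_{K_j}$, which is in the unit ball by \eqref{eq:order}. Let $\Lambda z$ be the list of the sums
\[
\sum_{\ell\in I}z_\ell\quad(I\in\mathcal I_0),\qquad\sum_{\ell\in I}z_\ell\,g_\ell^{K_j}\in E_{K_j}\quad(0\le j\le J,\ I\in\mathcal I_j).
\]
The rank of $\Lambda$ is at most $n+C\sum_j2^{-j}nK_j^d\le Cn$, and the first group of sums makes $P$ bounded. We obtain a vector $z$ with at most $Cn$ nonzero entries. On each interval of $\mathcal I_0$, let $v$ run through the attached neurons in any order, spending time $z_\ell$ on $g_\ell$. Then $v$ has at most $Cn$ pieces.

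\emph{Step 2: averages of the error.}
Put $\xi=v-V$ and let $I\in\mathcal I_j$. Since $z_\ell\le h$, we have $\sum_{\ell\in I}z_\ell^2\le2^jh^2$. The terms $g_\ell^{K_j}$ cancel because $\Lambda z=\Lambda z^0$. So the lemma and \eqref{eq:init} give $\|\int_I\xi_t\,dt\|_{H_{K_j}}\le C2^{j/2}hK_j^{-s}$. Let $\xi^j$ be obtained by averaging $\xi$ over each interval of $\mathcal I_j$. Then
\begin{equation}\label{eq:levels}
\|\xi^j_t\|_2\le C2^{-j/2}K_j^{-s},\qquad\|\xi^j_t\|_{H^1}\le C2^{-j/2}K_j^{1-s}.
\end{equation}

\emph{Step 3: summation over scales.}
Write
\[
\xi=(\xi-\xi^0)+\sum_{j=0}^{J-1}(\xi^j-\xi^{j+1})+\xi^J .
\]
Proposition \ref{prop:avg}(b) gives $Z(\xi-\xi^0)\le Cn^{-3/4}$. Since $\xi^{j+1}$ is an average of $\xi^j$, the difference $\xi^j-\xi^{j+1}$ also satisfies \eqref{eq:levels}. It has zero average on the intervals of $\mathcal I_{j+1}$. Hence
\[
Z(\xi^j-\xi^{j+1})\le C\min\{n^{-1/2}K_j^{-s},\ n^{-3/4}2^{j/4}K_j^{1/2-s}\}\le C\theta_j^{-s/d}\epsilon_j,
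\]
where
\[
\epsilon_j=\min\{n^{-1/2}2^{-js/d},\ n^{-3/4}2^{j\kappa}\},\qquad\kappa=\frac{d+2-4s}{4d}.
\]
At $j_*=Jd/(d+2)$ both entries of this minimum equal $n^{-1/2-s/(d+2)}$, and for $j\ge j_*$ the first is the smaller. In particular, Proposition \ref{prop:avg}(a) gives $Z(\xi^J)\le C\theta_J^{-s/d}\epsilon_J$. By Proposition \ref{prop:avg}(c),
\[
\sup_t\|\rho^v_t-\rho^V_t\|_2\le Cn^{-3/4}+C\sum_{j=0}^J\theta_j^{-s/d}\epsilon_j .
\]
If $\kappa>0$, then $\epsilon_j$ decays geometrically on both sides of $j_*$. The choice $\theta_j=(1+|j-j_*|)^{-2}$ gives the bound $Cn^{-1/2-s/(d+2)}$. If $\kappa<0$, the choice $\theta_j=(1+j)^{-2}$ gives $Cn^{-3/4}$. If $\kappa=0$, then $d=4s-2\ge2$ and $s/d\le1/2$. The choice $\theta_j=1/(J+1)$ gives $C(J+1)^{3/2}n^{-3/4}$.
\end{proof}

In the next proof, the use of $O(L^{d-1})$ directions at frequency $L$ follows Petrushev \cite{petrushev}. We obtain the decomposition by perturbing the Fourier basis, as in \cite{de}.

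\begin{proof}[Proof of Proposition \ref{prop:dict}]
Fix $\chi\in C_c^\infty((-\pi,\pi)^d)$ with $\chi=1$ on the unit ball. For (a) and (b), let $g^K$ be the Fourier partial sum of $G=\chi g$ over the frequencies of length at most $K$. In (a) the functions $G$ are bounded in $H^1$, respectively $H^k$, of the torus, and \eqref{eq:order} follows from Parseval's identity.

In (b), $\nabla G$ is bounded in $L^\infty\cap BV$. Hence $\int|\nabla G(x+y)-\nabla G(x)|^2dx\le C|y|$. Applying Parseval's identity and averaging over $|y|\le1/K$ gives $\sum_{|k|>K}|k|^2|\hat G(k)|^2\le C/K$. This implies \eqref{eq:order} with $s=3/2$. We prove (c) in three steps.

\emph{Step 1: moving the frequencies onto few rays.}
Let $0<\eta<1/4$ be a small constant. For each $L$ choose an $\eta/(2L)$-net $\Theta_L$ of the unit sphere with at most $C_\eta L^{d-1}$ points. For $k\in\Gamma_L$ choose $\omega_k\in\Theta_L$ such that $\tilde k=|k|\omega_k$ satisfies $|\tilde k-k|\le\eta$. For complex-valued $F$ with $\|F\|_{(\gamma)}<\infty$, define on $[-\pi,\pi]^d$
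\[
\mathcal TF=\chi\sum_k\hat F(k)\big(e^{ik\cdot x}-e^{i\tilde k\cdot x}\big)
=-\sum_{\nu\ne0}\frac{\chi(x)(ix)^\nu}{\nu!}\sum_k(\tilde k-k)^\nu\hat F(k)e^{ik\cdot x},
\]
where $\nu$ runs over multi-indices. These series converge absolutely because $\gamma>d/2$. Fix an integer $r>\gamma$. By interpolation between $L^2$ and $H^r$, multiplication by $\chi x^\nu$ has norm at most $C\|\chi x^\nu\|_{C^r}\le C(1+|\nu|)^r\pi^{|\nu|}$ for $\|\cdot\|_{(\gamma)}$. Thus $\|\mathcal TF\|_{(\gamma)}\le C\eta\|F\|_{(\gamma)}$, and we fix $\eta$ so that $C\eta\le1/2$.

Given $f$ with $\|f\|_{(\gamma)}\le M$, put $F=(1-\mathcal T)^{-1}f$. Then $\|F\|_{(\gamma)}\le2M$, and $f=F-\mathcal TF=\sum_k\hat F(k)e^{i\tilde k\cdot x}$ on $\Omega$. Therefore, on $\Omega$,
\[
f(x)=\sum_L\sum_{\omega\in\Theta_L}f_{L,\omega}(\omega\cdot x),\qquad
f_{L,\omega}(y)=\operatorname{Re}\sum_{k\in\Gamma_L,\ \omega_k=\omega}\hat F(k)e^{i|k|y}.
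\]

\emph{Step 2: the dictionary.}
The frequencies $|k|$ in $f_{L,\omega}$ are $1/2$-separated, because $||k|-|k'||=|\tilde k-\tilde k'|\ge1-2\eta$. Majorize the indicator of $[-1,1]$ by a nonnegative integrable function whose Fourier transform is supported in $(-1/2,1/2)$. This gives
\[
\|f_{L,\omega}\|_{H^2(-1,1)}^2\le CL^4\sum_{k\in\Gamma_L,\ \omega_k=\omega}|\hat F(k)|^2 .
\]
Since $\gamma=\beta+2+(d-1)/2$, the Cauchy--Schwarz inequality in $\omega$ yields
\begin{equation}\label{eq:ridge}
\sum_L\sum_{\omega\in\Theta_L}L^\beta\|f_{L,\omega}\|_{H^2(-1,1)}\le C\|F\|_{(\gamma)}\le CM .
\end{equation}
For $\varphi\in H^2(-1,1)^d$ and $|y|\le1$, Taylor's formula reads
\[
\varphi(y)=\varphi(-1)\big((y+2)_+-(y+1)_+\big)+\varphi'(-1)(y+1)_++\int_{-1}^1\varphi''(b)(y-b)_+\,db .
\]
So $\varphi(\omega\cdot x)\in C\|\varphi\|_{H^2}\,\cconv\mathcal R(\omega)$. By \eqref{eq:ridge}, $f|_\Omega$ lies in the closed convex hull of
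\[
\D=CM\bigcup_L\bigcup_{\omega\in\Theta_L}L^{-\beta}\mathcal R(\omega).
\]

\emph{Step 3: the order.}
We must show that $\D$ has order $s=\beta+3/2$. For $\beta=0$ this is (b), so let $0<2\beta<d-1$ and $K\ge1$. For the neurons with $L\ge K$ we use the subspace from (b). The error in $H_K$ is at most $CL^{-\beta}K^{-3/2}\le CK^{-s}$.

For $L<K$, put $\kappa_L=K(K/L)^{2\beta}\ge K$. Take a grid in $[-2,2]$ with $O(\kappa_L)$ points and spacing at most $1/\kappa_L$. Write $b=\theta b_1+(1-\theta)b_2$ with adjacent grid points $b_1,b_2$, and replace $(\omega\cdot x+b)_+$ by $\theta(\omega\cdot x+b_1)_++(1-\theta)(\omega\cdot x+b_2)_+$. The difference is supported in a slab of thickness $1/\kappa_L$. It is bounded by $1/\kappa_L$, and its gradient is bounded by $1$. So the error in $H_K$ is at most $CL^{-\beta}K^{-1}\kappa_L^{-1/2}=CK^{-s}$. All these approximants span a space of dimension at most
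\[
C\sum_{L<K}L^{d-1}\kappa_L=CK^{1+2\beta}\sum_{L<K}L^{d-1-2\beta}\le CK^d .\qedhere
\]
\end{proof}

We now prove the lower bounds.

\begin{proof}[Proof of Proposition \ref{prop:boundary}]
Since $\E_N$ is nonincreasing in $N$, we may take $N$ large. Let $v\in\mathcal U_N(1,\infty)$, and put $\rho=\rho^V$, $e=\rho^v-\rho$ and $\epsilon=\sup_t\|e_t\|_2$. We may assume that $\epsilon$ is smaller than a fixed constant. No constant below depends on $v$.

By Lemma \ref{lem:reg}, $f_r=-\nabla\cdot(\rho_rV_r)$ is bounded in $L^2$. Since $V_r\cdot\vec n=0$, we have $f_r=\nabla^*(\rho_rV_r)$. Thus, for $\phi$ in the domain of $A$,
\begin{equation}\label{eq:test}
\ip{e_{t'}-e_t}{\phi}+\int_t^{t'}\ip{e_r}{A\phi}\,dr=\int_t^{t'}\big(\ip{\rho^v_rv_r}{\nabla\phi}-\ip{f_r}{\phi}\big)\,dr .
\end{equation}

\emph{Step 1: some piece acts strongly in the interior.}
As $\rho$ is not the heat flow, $f\not\equiv0$. Fix $t_1$ and $\phi_0\in C_c^\infty(\Omega)$ with $\int_0^{t_1}\ip{f_r}{\phi_0}dr\ne0$. Let $I_i$ be the pieces of $v$, and let $m_i$ be the $W^{1,\infty}(\Omega)$ norm of the neuron used on $I_i$. Call a piece \emph{active} if its neuron does not vanish identically on the support of $\phi_0$. Apply \eqref{eq:test} to $\phi_0$ on $[0,t_1]$. Since $\epsilon$ is small and $\rho^v_r$ is a probability density, we get
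\[
\sum_{i\text{ active}}m_i|I_i|\ge c_1>0 .
\]
The pieces with $m_i<c_1/(2T)$ contribute at most $c_1/2$. So some active piece has $m_i\ge c_1/(2T)$ and $m_i|I_i|\ge c_1/(2N)$. Write its neuron as $m_ig$. Choose a subinterval $I\subset I_i$ with
\begin{equation}\label{eq:sub}
m_i|I|=c_1/(2N),\qquad\text{so that}\quad|I|\le T/N .
\end{equation}

\emph{Step 2: this neuron has a flux through the boundary.}
Write $g=aG$, with $|a|=1$ and $G=(w\cdot x+b)_+$. There is a point $x_0$ in the support of $\phi_0$ with $G(x_0)>0$, and a ball of fixed radius about $x_0$ lies in $\Omega$. On half of that ball $G(x)=G(x_0)+|w\cdot(x-x_0)|$. Hence
\[
\int_\Omega G\ge c\,(G(x_0)+|w|)\ge c\|g\|_{W^{1,\infty}}=c .
\]
Choose $a'=\pm a$ with $a'\cdot w\ge0$. Then $\nabla\cdot\big((1+a'\cdot x)Ga'\big)\ge G$ in $\Omega$. The divergence theorem gives $\int_\Omega G\le2\int_{\partial\Omega}|g\cdot\vec n|$. Therefore $\|g\cdot\vec n\|_{L^2(\partial\Omega)}\ge c$.

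\emph{Step 3: a test function in the boundary layer.}
Put $\delta=N^{-1/2}$ and extend $\vec n$ to a Lipschitz field on $\bar\Omega$. For $0<\theta<1$ let
\[
\psi=(g\cdot\vec n)\big(1-\operatorname{dist}(\cdot,\partial\Omega)/\delta\big)_+,\qquad\phi=S_{\theta\delta^2}\psi .
\]
Then $\|\psi\|_2\le C\delta^{1/2}$ and $\|\psi\|_{H^1}\le C\delta^{-1/2}$. By the spectral theorem, $\phi$ satisfies the same two bounds, and
\[
\|A\phi\|_2\le C\theta^{-1/2}\delta^{-3/2},\qquad\|\phi-\psi\|_2\le C\theta^{1/2}\delta^{1/2}.
\]
By \eqref{eq:gn}, $\|\phi-g\cdot\vec n\|_{L^2(\partial\Omega)}\le C\theta^{1/4}$. Step 2 and the lower bound on $\rho$ now give
\[
\ip{\rho_rg}{\nabla\phi}=\int_{\partial\Omega}\rho_r(g\cdot\vec n)\phi-\ip{\nabla\cdot(\rho_rg)}{\phi}\ge cl-C\theta^{1/4}-C\delta^{1/2}\ge c_2>0,
\]
once $\theta$ is fixed small and $N$ is large. Apply \eqref{eq:test} to $\phi$ on $I$, writing $\rho^v=\rho+e$. We obtain
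\[
c_2m_i|I|\le C|I|\,\|\phi\|_2+C\epsilon\big(\|\phi\|_2+|I|\,\|A\phi\|_2+m_i|I|\,\|\nabla\phi\|_2\big).
\]
By \eqref{eq:sub} this implies $c\delta^2\le C\delta^{5/2}+C\epsilon\delta^{1/2}$. Hence $\epsilon\ge c\delta^{3/2}=cN^{-3/4}$ for large $N$.
\end{proof}

The next proof is a metric entropy argument. It uses the Varshamov--Gilbert lemma \cite[Lemma 2.9]{tsybakov}: for $n\ge8$ there is a set of at least $2^{n/8}$ words in $\{0,1\}^n$, any two of which differ in at least $n/8$ places. We call these words codewords.

\begin{proof}[Proof of Proposition \ref{prop:count}]
(a) \emph{Step 1: many separated trajectories.}
For small $\delta$, choose $n\asymp\delta^{-d-2}$ disjoint boxes $(t_i,x_i)+(0,\delta^2)\times(0,\delta)^d$ in $(0,T)\times\Omega$. Fix a nonzero $\psi\in C_c^\infty((0,1)^{1+d})$ and a small $\eta>0$, and let $\mathbf e_1$ be the first coordinate vector. For a codeword $\zeta$ put
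\[
U=\eta\delta^{\gamma+2}\sum_i\zeta_i\,\psi\Big(\frac{t-t_i}{\delta^2},\frac{x-x_i}{\delta}\Big)\mathbf e_1,\qquad
u=\nabla\cdot U,\qquad V=\frac{\nabla u-\partial_tU}{1+u}.
\]
Substitution in \eqref{eq:fp} shows that $\rho^V=(1+u)/|\Omega|$. The spatial derivatives of $V$ of order $r$ are bounded by $C_r\eta\delta^{\gamma-r}$. For an integer $r>\gamma$ this gives
\begin{equation}\label{eq:besov}
\|V_t\|_{(\gamma)}\le C\eta\sum_L(L\delta)^\gamma\min\{1,(L\delta)^{-r}\}\le C\eta\le M .
\end{equation}
If $V$ and $V'$ come from different codewords, then
\begin{equation}\label{eq:sep}
\int_0^T\|\rho^V_t-\rho^{V'}_t\|_1\,dt\ge c\delta^{\gamma+1}.
\end{equation}

\emph{Step 2: stability in $L^1$.}
Let $v,v'$ be bounded fields. Put $e=\rho^v-\rho^{v'}$ and $F=(v-v')\rho^v$, so that $\partial_te+Ae=\nabla^*(v'e+F)$. For $\kappa>0$, the function $\Psi(y)=(y^2+\kappa^2)^{1/2}$ satisfies $0\le\Psi''\le1/\kappa$ and $y^2\Psi''(y)\le\kappa$. Testing with $\Psi'(e)$ gives
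\[
\frac{d}{dt}\int_\Omega\Psi(e)\le\frac14\int_\Omega\Psi''(e)|v'e+F|^2\le\kappa|\Omega|\,\|v'\|_\infty^2+\kappa^{-1}\|F_t\|_2^2 .
\]
Hence
\begin{equation}\label{eq:l1}
\sup_t\|e_t\|_1\le C\kappa(1+\|v'\|_\infty^2)+\kappa^{-1}\sup_t\|\rho^v_t\|_2^2\int_0^T\|v_t-v'_t\|_\infty^2\,dt .
\end{equation}

\emph{Step 3: counting.}
A control in $\mathcal U_N(m,N^\lambda)$ is described by $O(N)$ weights and switching times. Divide the parameter space into cubes of side $N^{-B}$, where $B=8\lambda+2\gamma+4$. There are at most $e^{CN\log N}$ cubes. Every such control is bounded on $\Omega$ by $CN^{2\lambda}$. Two controls in the same cube differ by at most $CN^{\lambda-B}$, outside a set of times of measure at most $N^{1-B}$. So the integral in \eqref{eq:l1} is at most $CN^{4\lambda+1-B}$.

Choose $\delta^{-d-2}=C'N\log N$, with $C'$ so large that there are more codewords than cubes. Suppose that every field from Step 1 is tracked with error at most $\epsilon\le1$. The tracking densities are then bounded in $L^2$, and two of the controls lie in the same cube. For these two, \eqref{eq:l1} with $\kappa=N^{-B/2}$ gives $\sup_t\|e_t\|_1\le CN^{-\gamma-1}$. By \eqref{eq:sep},
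\[
c\delta^{\gamma+1}\le C\epsilon+CN^{-\gamma-1}.
\]
The last term is $o(\delta^{\gamma+1})$. Thus $\epsilon\ge c\delta^{\gamma+1}$, which proves (a).

(b) Take $n\asymp\delta^{-d}$ disjoint cubes $x_i+(0,\delta)^d$ in $\Omega$, and a nonzero $\psi\in C_c^\infty((0,1)^d)$. For a codeword $\zeta$ put
\[
U=\eta\delta^\gamma\sum_i\zeta_i\,\psi\Big(\frac{x-x_i}{\delta}\Big)\mathbf e_1,\qquad u=\nabla\cdot U,\qquad V_t=-\frac{U}{1+tu}.
\]
As in \eqref{eq:besov}, $V\in\mathcal V^\gamma(M)$ for small $\eta$. The function $(1+tu)/|\Omega|$ solves the continuity equation for $V$, so $\mu^V=(1+Tu)/|\Omega|$ on $\Omega$. For two different codewords let $\phi=\delta^{1-\gamma}(u-u')$. This function is supported in $\Omega$, and
\[
|\phi|\le C,\qquad|\nabla\phi|\le C/\delta,\qquad\int(\mu^V-\mu^{V'})\phi\ge c\delta^{\gamma-1}.
\]
Divide the parameters of $\mathcal U_N(m,R)$ into cubes of side $N^{-\gamma-2}$. These controls are uniformly Lipschitz, and their trajectories starting in $\Omega$ stay in a fixed ball. By Gronwall's inequality, the time-$T$ flows of two controls $v,v'$ in the same cube differ by at most $CN^{-\gamma-1}$ on $\Omega$. Thus $|\int(\mu^v-\mu^{v'})\phi|\le C\delta^{-1}N^{-\gamma-1}$.

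Choose $\delta^{-d}=C'N\log N$, so that there are more codewords than cubes. If every $\mu^V$ is approximated within $\epsilon$ in $L^1(\Omega)$, then $c\delta^{\gamma-1}\le C\epsilon+C\delta^{-1}N^{-\gamma-1}$. The last term is $o(\delta^{\gamma-1})$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a), replace $\gamma$ by $\min\{\gamma,\max\{2,d+1/2\}\}$. This can only enlarge the class. It changes neither $\alpha$ nor the presence of the logarithm, because $d+1/2>(3d+2)/4$. Proposition \ref{prop:dict}(c) now applies. It gives a dictionary with bounded weights, of order $s=\gamma-d/2$. Since
\[
\frac12+\frac{s}{d+2}=\frac{\gamma+1}{d+2},
\]
Theorem \ref{thm:general} proves (a).

In (b), the second bound is Proposition \ref{prop:count}(a). For the first, take one field from Step 1 of its proof, with $\delta$ fixed and $\zeta\ne0$. This field vanishes near $\partial\Omega$. Its density equals $1/|\Omega|$ there and is not constant in time. So Proposition \ref{prop:boundary} applies.

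For the Barron class, the upper bound follows from Proposition \ref{prop:dict}(b) and Theorem \ref{thm:general}. The lower bound holds because this class contains $\mathcal V^{(d+3)/2}(cM)$, by Proposition \ref{prop:dict}(c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sgm}]
The density $\rho$ is smooth and positive on $[0,T]\times\bar\Omega$, and it solves \eqref{eq:fp} for $V=2\nabla\log\rho$. The field $V$ has a smooth extension, so $V\in\mathcal V^{d+1}(M)$ for some $M$. Theorem \ref{thm:main}(a) gives the upper bound.

The Neumann condition gives $V\cdot\vec n=0$. If $\rho$ were a heat flow, we would have $\Delta\rho=\partial_t\rho=-\Delta\rho$, and $\rho$ would be constant. Then $\rho_{\rm data}$ would annihilate every nonconstant eigenfunction of $A$, and would be uniform. So Proposition \ref{prop:boundary} gives the lower bound.
\end{proof}

The last proof uses Moser's construction \cite{moser}, as does \cite{eop}.

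\begin{proof}[Proof of Theorem \ref{thm:curves}]
Put $\tau=T/n$ and $t_i=i\tau$. Define $\tilde\rho_t=S_t\rho_0$ on $[0,\tau]$. Define $\tilde\rho_{t_i}=S_\tau\rho_{t_{i-1}}$ for $1\le i\le n$, and interpolate linearly between these times. The curve $\rho$ is uniformly continuous with compact range, and $S_t$ is strongly continuous on $Y$. So we can fix $n\ge2$ with $\sup_t\|\tilde\rho_t-\rho_t\|_Y\le\epsilon/2$.

On $[0,\tau]$ we use the zero neuron, which reproduces $\tilde\rho$ exactly. It remains to approximate $\tilde\rho$ uniformly on $[\tau,T]\times\bar\Omega$. All solutions below start at time $\tau$ from the Lipschitz density $S_\tau\rho_0$.

On $[t_i,t_{i+1}]$, $i\ge1$, the density $\tilde\rho$ is positive and $C^1$, and $\partial_t\tilde\rho$ is a fixed $C^1$ function of mean zero. Solve $A\Phi=\partial_t\tilde\rho$, with $\Phi\in W^{2,q}(\Omega)\subset C^1(\bar\Omega)$. Then $V=(\nabla\tilde\rho+\nabla\Phi)/\tilde\rho$ is continuous on $[t_i,t_{i+1}]\times\bar\Omega$, and $\partial_t\tilde\rho+A\tilde\rho=\nabla^*(V\tilde\rho)$.

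By Assumption \ref{as}, $V$ is a uniform limit of fields $V'$ that are piecewise constant in time and whose values are finite sums of neurons. Each $\rho^{V'}$ is bounded, by Lemma \ref{lem:reg}. From \eqref{eq:heat}, \eqref{eq:gn} and \eqref{eq:dual} we have $\|S_t\nabla^*F\|_\infty\le Ct^{-3/4}\|F\|_\infty$. So \eqref{eq:diff} and Gronwall's inequality give
\[
\sup_t\|\rho^{V'}_t-\tilde\rho_t\|_\infty\le C\|V'-V\|_\infty\qquad\text{whenever }\|V'-V\|_\infty\le1 .
\]
Fix $V'$ so that this error is sufficiently small.

The field $V'$ takes its values in the convex hull of a finite dictionary. Theorem \ref{thm:general} gives controls $v^N$ of width one, with values in that dictionary, such that $\sup_t\|\rho^{v^N}_t-\rho^{V'}_t\|_2\to0$. By Lemma \ref{lem:reg} these differences are bounded in $W^{1,q}$, uniformly in $t$ and $N$. The embedding $W^{1,q}(\Omega)\subset C(\bar\Omega)$ is compact, so the convergence is uniform on $[\tau,T]\times\bar\Omega$.
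\end{proof}

\end{document}
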